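# Feedback or Heterogeneity? Identification of Mixtures of Linear Cyclic Models with Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear non-Gaussian methods can detect feedback in observational data, even under latent confounding. They assume that one causal model governs every unit. When a sample pools unlabeled subpopulations, an apparent loop may exist in none of them. We prove identifiability theorems for finite mixtures in which each subpopulation has its own graph, cycles, confounders and nonparametric noise. Two observed variables suffice. The role of the Gaussian is taken by an explicit class of *exceptional* laws, whose moment generating functions are meromorphic on the plane and satisfy an algebraic differential equation. For non-exceptional noise with exponential moments, and almost all noise scales, we obtain two results. First, apart from one classical degenerate case, the true mixture is the unique representation with the fewest subpopulations. This identifies the fraction of the population that has feedback. Second, a faithful cyclic model with $l$ confounders is never a finite mixture of acyclic models with at most $l$ confounders each. Allowing one extra subpopulation and one extra confounder can defeat both conclusions, and so can exponential noise.

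## 1 Introduction

The paper *Identification of Causal Relationships in Linear Cyclic Models with Latent Variables*, cited below as [ICR], uses ranks of cumulant matrices to separate feedback from one-way causation and confounding. In cross-sectional psychological data it reports a loop between sadness and anhedonia. Such a finding has a familiar rival explanation: sadness drives anhedonia in some people, the reverse holds in others, and nobody has a loop. The criterion of [ICR] does not address this possibility. It declares a cycle when three matrices have full column rank, and pooling can destroy rank deficiencies.

For a homogeneous population, identifiability is well understood. The distribution determines the columns of the mixing matrix up to order and scale (Kagan et al., 1973; Eriksson & Koivunen, 2004). This supports causal discovery with cycles (Lacerda et al., 2008; Drton et al., 2025) and with confounders (Schkoda et al., 2024). Dai et al. (2026) characterize distributional equivalence when both are present.

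Much less is known for heterogeneous populations. Mixtures of independent component models have long been fitted (Lee et al., 2000; Zhu & Hunter, 2019), including for causal discovery (Shimizu & Hyvärinen, 2008). Conditional independence in mixtures of acyclic graphs is studied by Saeed et al. (2020) and Strobl (2023). The closest identifiability theorems concern mixtures of product measures (Hall & Zhou, 2003; Allman et al., 2009). They need at least three observed variables, or blocks, that are independent within every subpopulation. To our knowledge, no earlier theorem allows unknown source laws together with unknown mixing matrices that vary between subpopulations, even without confounders.

The obstacle is that the classical argument takes a logarithm to separate the sources, and the logarithm of a mixture separates nothing. We replace this step with differential algebra. Over a suitable field, different source directions behave like separate coordinates, even when all of them lie in one plane. This has three consequences:

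1. A bound on the number of subpopulations gives identifiability, with no bound on confounders.
2. A bound on confounders certifies feedback, with no bound on the number of subpopulations.
3. The two bounds cannot both be relaxed, even by one.

The use of Kruskal-type theorems for mixtures follows Allman et al. (2009). Linear disjointness from constants is standard in differential algebra (Kolchin, 1973). Our continuation argument is modeled on the classical one for functions with an addition theorem.

## 2 Preliminary

### 2.1 Mixtures of linear non-Gaussian models with latent variables

A unit belongs to subpopulation $c\in\{1,\dots,k\}$ with probability $\pi_c>0$. Its observed vector $V\in\mathbb R^p$, $p\ge2$, then satisfies
$$V=B_cV+\Lambda_cL_c+E_c. \tag{1}$$
The matrix $B_c$ has zero diagonal, and $I-B_c$ is invertible. The entries of $(L_c,E_c)$, called *sources*, are independent and non-Gaussian. They need not be centered.

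Write $P_c$ for the law given by (1). We observe only $P=\sum_c\pi_cP_c$. Throughout, we assume $\mathbb E e^{\eta\|V\|}<\infty$ for some $\eta>0$.

The mixing matrix is $A_c=(I-B_c)^{-1}[\Lambda_c,\ I]$. After dropping latent variables with zero columns and merging those with columns parallel to another, we may assume that its columns are nonzero and pairwise non-parallel. The lines they span are the *source directions* of subpopulation $c$.

A model has *feedback* if its graph has a directed cycle. It is *faithful* if an entry of $A_c$ is nonzero whenever the source has a directed path to the variable. In a faithful model, $V_i$ is an ancestor of $V_j$ exactly when the support of row $i$ is contained in that of row $j$. Feedback therefore produces two rows with equal support. In an acyclic model the row supports are always distinct.

Competing explanations will be more general than (1). A *linear law* is the law of $u_1T_1+\dots+u_rT_r$, where $r$ is finite, $u_i\in\mathbb R^p$, and the $T_i$ are independent with arbitrary laws, possibly Gaussian or constant. A *representation* of $P$ is an expression of $P$ as a finite mixture of linear laws with positive weights.

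### 2.2 Generating functions

Let $v_1,\dots,v_N$ be pairwise non-parallel unit vectors that include all source directions, and put $\ell_j(z)=v_j^\top z$. The moment generating function (MGF) of $P$ is
$$M(z)=\sum_{c=1}^k\pi_c\prod_{j=1}^N m_{cj}(\ell_j(z)). \tag{2}$$
Here $m_{cj}$ is the MGF of the source of subpopulation $c$ along $v_j$, and $m_{cj}=1$ if there is no such source.

For $i\neq j$, choose $w_{ij}$ with $\ell_i(w_{ij})=0$ and $\ell_j(w_{ij})=1$. Define
$$D_j=\prod_{i\ne j}\partial_{w_{ij}}. \tag{3}$$
If $\prod_jm_j(\ell_j)=\prod_jg_j(\ell_j)$, then applying $D_j$ to the logarithms shows that $\log(m_j/g_j)$ is a polynomial. A law with a polynomial log-MGF is Gaussian or constant (Marcinkiewicz, 1939). This gives the classical fact:

**(D)** Every expression of $P_c$ as a linear law has a column in each source direction of $A_c$.

**Definition 1.** A meromorphic germ $f$ at $0\in\mathbb C$ is *differentially algebraic* if $f,f',f'',\dots$ are algebraically dependent over $\mathbb C$. Let $\mathcal E$ be the field of differentially algebraic germs that extend meromorphically to all of $\mathbb C$. A source is *exceptional* if its MGF belongs to $\mathcal E$, and *regular* otherwise.

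Gaussian, uniform, exponential and Laplace laws are exceptional. Inverse Gaussian laws and gamma laws of non-integer shape are regular, because their MGFs have branch points. The Gumbel law is regular, because its MGF $\Gamma(1-t)$ is not differentially algebraic (Hölder, 1887). Since $\mathcal E$ is a vector space, any positive contamination of an exceptional law by a regular law is regular.

For a set $S$ of subpopulations, put
$$d_j(S)=\dim_{\mathcal E}\operatorname{span}_{\mathcal E}\{m_{cj}:c\in S\}.$$

## 3 Intuition

Consider the loop $X=bY+E_X$, $Y=aX+E_Y$ with standard exponential noise, $a\ne0$, $b<0$ and $|ab|<1$. Its mixing columns satisfy $|b|u_1+u_2=(0,1)^\top$. With $\theta=|b|/(1+|b|)$, the vector $u_0=\theta u_1+(1-\theta)u_2$ is vertical, and
$$\frac1{(1-u_1^\top z)(1-u_2^\top z)}=\frac{\theta}{(1-u_2^\top z)(1-u_0^\top z)}+\frac{1-\theta}{(1-u_1^\top z)(1-u_0^\top z)}. \tag{4}$$
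Each term on the right is a weighted MGF of an unconfounded model $X\to Y$. Thus this loop is *exactly* a mixture of two acyclic models, and non-Gaussianity alone cannot settle our question.

The direction $u_0$ disappears in (4) because a function of $u_0^\top z$ is a rational expression in functions of other directions. Our main tool says that only exceptional functions can behave this way.

**Proposition 1.** *Let $f$ be a meromorphic germ. If $f\circ\ell_1$ is a rational expression in finitely many germs $g\circ\ell_i$ with $i\neq1$, then $f\in\mathcal E$.*

If the $\ell_j$ were independent coordinates, (2) would be a decomposition of an $N$-way tensor into $k$ product tensors. We show that it becomes one after the scalars are enlarged to absorb all relations between directions. Proposition 1 ensures that this enlargement absorbs no regular source.

## 4 Identifiability and Method

### 4.1 Identifiability

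**Theorem 1 (any number of confounders).** *Suppose that*
$$\sum_{j=1}^N\big(d_j(S)-1\big)\ \ge\ 2|S|-1\qquad\text{for every }S\subseteq\{1,\dots,k\}\text{ with }|S|\ge2. \tag{R}$$
*Then every representation of $P$ has at least $k$ components. Every representation with $k$ components has weights $\pi_c$ and component laws $P_c$, up to order.*

By (D), the theorem identifies the source directions of every subpopulation. Among faithful models, it therefore identifies each subpopulation's ancestral relations and the total weight of those with feedback. For $p=2$, it identifies the four population shares of "no edge", $X\to Y$, $Y\to X$ and $X\rightleftarrows Y$.

**Theorem 2 (any number of subpopulations).** *Suppose that all sources of subpopulation $c$ are regular, and that for at least one $j$,*
$$m_{cj}\notin\operatorname{span}_{\mathcal E}\big(\{1\}\cup\{m_{c'j}:c'\ne c\}\big). \tag{5}$$
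*Then every representation of $P$ has a single component whose columns include all source directions of $A_c$.*

*In particular, if subpopulation $c$ is faithful, has feedback and has $l$ confounders, then $P$ is not a finite mixture of acyclic models with at most $l$ confounders each.*

When $k=1$, condition (5) follows from regularity. For larger $k$, both (R) and (5) hold generically.

**Theorem 3 (almost all noise scales).** *Fix the weights, the coefficients and the source laws, and multiply each source by its own scale $\sigma>0$. Suppose that*

- *every subpopulation has at least two regular sources, and*
- *the regular sources of any two subpopulations have at least three directions between them.*

*Then, for Lebesgue-almost all scales, (R) holds, and (5) holds for every regular source.*

The coefficients need not be generic, and all sources may have the same law up to scale. If all sources are regular, the two assumptions can fail in only one way: $p=2$, and two unconfounded subpopulations have the same two directions. After a change of coordinates, those two form a bivariate mixture of product measures, which is known not to be identifiable in general (Hall & Zhou, 2003).

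**Theorem 4 (sharpness).** *Let $p=2$.*

*(a) Take a faithful model with feedback and $l$ confounders, in which $E_X$ and $E_Y$ have positive densities with Lipschitz logarithms. Its law is a mixture of two acyclic models $X\to Y$, each with $l+1$ confounders.*

*(b) There is a mixture of two models with exponential sources and no edge between $X$ and $Y$ whose law is that of one faithful, stable model with feedback. This mixture satisfies (R) with $\mathbb C$ in place of $\mathcal E$.*

Part (a) applies to some regular laws, such as the normal inverse Gaussian. Hence neither $k$ in Theorem 1 nor $l$ in Theorem 2 can be increased. Part (b) and identity (4) show that regularity cannot be weakened to non-Gaussianity.

### 4.2 Method

Suppose that we know a bound on the number of sources per subpopulation, and a bound on their second moments when columns have unit length. Let $\Delta(Q,Q')$ be the integral of the squared modulus of the difference of their characteristic functions against the standard Gaussian measure. Let $P_n$ be the empirical law of $n$ independent observations.

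1. Consider all finite mixtures $Q$ of linear laws with unit columns that obey the two bounds and satisfy $\Delta(Q,P_n)\le n^{-1/2}$.
2. Minimize the number of components, then the total number of sources, then the number of nonzero column entries.
3. Read each component's ancestral relations from its row supports.

**Theorem 5.** *(a) Under (R), any measurable choice in this procedure recovers $k$ and the zero patterns of all $A_c$ with probability tending to one. Its weights and source directions are consistent, up to order.*

*(b) Suppose that (R) holds over the larger field $\widehat{\mathcal E}$ of differentially algebraic formal Laurent series. Then there is a finite order $d$ with the following property. Any mixture of linear laws with no more components, no more sources in total, and the same cumulants as $P$ through order $d$ has the true weights and source directions.*

*In Theorem 3, the hypothesis of (b) holds for almost all scales if no regular source has a differentially algebraic MGF.*

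## 5 Examples

The simulations of [ICR] use exponential noise, gamma noise of shape $3/2$, and Gumbel noise. The last two are regular. Take either of them.

**Opposite directions.** Let one subpopulation follow $X\to Y$ with coefficient $a\neq0$, and another follow $Y\to X$ with coefficient $b\neq0$, where $ab\ne1$. The directions $(1,a)$, $(0,1)$, $(1,0)$ and $(b,1)$ are distinct, and each has $d_j(\{1,2\})=2$. Condition (R) reads $4\ge3$. The mixture is identifiable for all weights and scales. No single cyclic model reproduces it, whatever its number of confounders.

**A confounded loop.** Take a faithful loop with one confounder, as in Figure 1(e) of [ICR]. By Theorem 2, it is not a finite mixture of the acyclic graphs in that figure, whatever coefficients and noise laws those graphs are given.

## 6 Conclusion

For regular noise, observational data can distinguish feedback from heterogeneity and can measure how common feedback is. Theorem 4 shows that a limit on subpopulations or on confounders is needed.

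Several questions remain. We do not cover noise without exponential moments. We show that some exceptional laws cause non-identifiability, but we do not classify them or decide what happens for generic coefficients within that class. The order $d$ in Theorem 5 is not effective, and we make no claim that the estimator can be computed efficiently.

## A Proofs

We use three published results.

**(K)** (Kolchin, 1973, Chapter II, §11.) Consider differential fields of characteristic zero with finitely many commuting derivations. Every intermediate differential field of a finitely generated differential extension is itself finitely generated as a differential extension.

**(LP)** (Lovitz & Petrov, 2023.) Let $x_c=x_{c1}\otimes\dots\otimes x_{cN}$, $1\le c\le k$, be nonzero product tensors over any field, with $k\ge2$ and $N\ge3$. Suppose that
$$\sum_j\big(\dim\operatorname{span}\{x_{cj}:c\in S\}-1\big)\ge2|S|-1\quad\text{whenever }|S|\ge2.$$
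Then every expression of $\sum_cx_c$ as a sum of at most $k$ nonzero product tensors consists of $x_1,\dots,x_k$, up to order.

**(L)** (Lang, 1952.) A system of polynomial equations over $\mathbb C$ in countably many unknowns has a solution if every finite subsystem does.

### A.1 Proof of Proposition 1

Let $\mathcal M$ be the fraction field of the ring of convergent power series in $z\in\mathbb C^p$. A *differential subfield* is a subfield that contains $\mathbb C$ and is stable under every $\partial_w$. For such a subfield $R$, define
$$R_j=\{h\in R:\partial_wh=0\text{ for all }w\in\ker\ell_j\}.$$
Let $R_{-j}$ be the field generated by the $R_i$ with $i\ne j$, and put $K_j=R_j\cap R_{-j}$. Let $K$ be the field generated by all the $K_i$, and $K_{-j}$ the field generated by those with $i\neq j$. All these are differential subfields. Moreover $K\subseteq R_{-j}$ for every $j$.

Every $h\in R_j$ has the form $f\circ\ell_j$. To see this, choose coordinates $(x,y)$ with $x=\ell_j$. Write $h=U/W$, with $U=\sum U_\alpha(x)y^\alpha$ and $W=\sum W_\alpha(x)y^\alpha$. Since $\partial_y^\alpha U=h\,\partial_y^\alpha W$, we have
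$$\partial_y^\alpha U\,\partial_y^\beta W=\partial_y^\beta U\,\partial_y^\alpha W.$$
At $y=0$ this gives $U_\alpha W_\beta=U_\beta W_\alpha$. So $h=U_\beta/W_\beta$ for any $\beta$ with $W_\beta\neq0$.

**Lemma 1.** *(a) For each $j$, let $\mathcal B_j\subseteq R_j$ be linearly independent over $K_j$. Then the products $b_1\cdots b_N$, with $b_j\in\mathcal B_j$, are linearly independent over $K$.*

*(b) $K_j\subseteq K_{-j}$ for every $j$.*

*Proof.* (a) We first show that $\mathcal B_j$ is independent over $R_{-j}$. Otherwise, take a shortest relation, normalized so that one coefficient is $1$. Applying $\partial_w$ with $w\in\ker\ell_j$ gives a shorter relation, which must be trivial. All the coefficients therefore lie in $R_j\cap R_{-j}=K_j$, a contradiction.

Now take a $K$-linear relation among the products, and group its terms by their factor from $\mathcal B_1$. The resulting coefficients lie in $R_{-1}$, so each vanishes. Each is a $K$-linear relation among products from $\mathcal B_2,\dots,\mathcal B_N$. Repeating the argument proves (a).

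(b) Write $h\in K_j$ as $U/W$, where $U$ and $W\ne0$ belong to the ring generated by the $R_i$, $i\neq j$. For $i\ne j$, let $\mathcal B_i$ be a basis of $R_i$ over $K_i$, and let $\mathcal B_j=\{1\}$. Expand $U=\sum U_bb$ and $W=\sum W_bb$ in the products $b$, with coefficients in $K_{-j}$.

The relation $\sum(U_b-hW_b)b=0$ has coefficients in $K$. By (a), $h=U_b/W_b$ for any $b$ with $W_b\neq0$. ∎

To prove the proposition, let $R$ be the differential subfield generated by the finitely many germs $g\circ\ell_i$ in its hypothesis. Then $f\circ\ell_1\in K_1$. By (K), each $K_j$ is generated as a differential field by finitely many germs $g\circ\ell_j$, with $g$ in a set $\Gamma_j$.

Let $H_n$ be the field generated over $\mathbb C$ by all $g^{(r)}\circ\ell_i$ with $1\le i\le N$, $g\in\Gamma_i$ and $r\le n$. Let $H_{n,-j}$ be the same field with direction $j$ omitted. By Lemma 1(b), there is an $n_0$ such that
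$$g\circ\ell_j\in H_{n_0,-j}\qquad\text{for all }j\text{ and all }g\in\Gamma_j. \tag{6}$$

*Step 1: $f$ is differentially algebraic.* Put $q=N-1$. Each factor $\partial_{w_{ij}}$ of $D_j$ raises the order of the derivatives in any direction by at most one. It does not raise the order in direction $i$. Hence
$$D_jH_{n,-j}\subseteq H_{n+q-1,-j}.$$
On the other hand, $D_j(g\circ\ell_j)=g^{(q)}\circ\ell_j$.

Apply $D_j$ to (6) a total of $n_0+1$ times, and put $r=(n_0+1)q$. Since $n_0+(n_0+1)(q-1)=r-1$, we obtain $g^{(r)}\circ\ell_j\in H_{r-1}$ for all $j$ and $g\in\Gamma_j$. Thus $H_{r-1}$ is stable under differentiation and contains $K_1$. It has finite transcendence degree and contains every $f^{(s)}\circ\ell_1$. These germs are therefore algebraically dependent.

*Step 2: $f$ extends meromorphically to $\mathbb C$.* Choose $\gamma\in(0,1)$ with $|v_i^\top v_j|\le\gamma$ for all $i\ne j$. For some $\rho>0$, all members of all the sets $\Gamma_i$ are meromorphic on $|t|<\rho$.

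Fix $g\in\Gamma_j$. By (6), $g\circ\ell_j=U/W$, where $U$ and $W\neq0$ are polynomials in germs $h^{(s)}\circ\ell_i$, with $h\in\Gamma_i$ and $i\ne j$. There are points arbitrarily near $0$ at which all these germs are finite and $W\neq0$. Write such a point as $z_0+t_0v_j$ with $z_0\in\ker\ell_j$. Then, for small $t$,
$$g(t)=\frac{U(z_0+tv_j)}{W(z_0+tv_j)}.$$
The right side is meromorphic wherever $\gamma|t|+\|z_0\|<\rho$. Since $z_0$ can be arbitrarily small, $g$ extends to $|t|<\rho/\gamma$.

This applies to every generator. Iterating extends all of them to $\mathbb C$. Finally, $f$ is a rational expression in the members of $\Gamma_1$ and their derivatives, so it extends too. ∎

**Remark.** Only Step 2 uses convergence or the fact that the $v_j$ are real. For formal power series and pairwise non-parallel complex $v_j$, Lemma 1 holds unchanged, and Proposition 1 holds with $\widehat{\mathcal E}$ in place of $\mathcal E$.

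### A.2 Proof of Theorem 1

Take any representation of $P$, with weights $\pi'_1,\dots,\pi'_{k'}$. Each component has a finite MGF near $0$, because $P$ does. By independence and Tonelli's theorem, so does each of its sources with a nonzero column. Enlarge $v_1,\dots,v_N$ to include the directions of these columns. This does not affect (R). Then
$$\sum_{c=1}^k\pi_c\prod_jm_{cj}\circ\ell_j=\sum_{i=1}^{k'}\pi'_i\prod_jg_{ij}\circ\ell_j, \tag{7}$$
where each $g_{ij}$ is analytic at $0$ and $g_{ij}(0)=1$.

Use the fields of Section A.1 with $R=\mathcal M$. Proposition 1 gives $K_j\subseteq\mathcal E\circ\ell_j$, which has the following consequence.

**(∗)** If $f$ lies outside the $\mathcal E$-span of a finite set $\mathcal X$ of germs, then $f\circ\ell_j$ lies outside the $K$-span of $\mathcal X\circ\ell_j$.

Indeed, $f\circ\ell_j$ lies outside the $K_j$-span of $\mathcal X\circ\ell_j$. Adjoin it to a $K_j$-basis of that span and apply Lemma 1(a).

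Let $U_j\subseteq\mathcal M$ be the $K$-span of $1$, the $m_{cj}\circ\ell_j$ and the $g_{ij}\circ\ell_j$. By Lemma 1(a), a $K_j$-basis of their $K_j$-span is a $K$-basis of $U_j$, and the multiplication map
$$U_1\otimes_K\dots\otimes_KU_N\longrightarrow\mathcal M$$
is injective. So (7) lifts to an equality of tensors:
$$\sum_{c=1}^k\pi_c\bigotimes_j(m_{cj}\circ\ell_j)=\sum_{i=1}^{k'}\pi'_i\bigotimes_j(g_{ij}\circ\ell_j). \tag{8}$$

Suppose $k'\le k$. The case $k=1$ is immediate. If $k\ge2$, condition (R) forces $N\ge3$. By (∗), the $K$-span of $\{m_{cj}\circ\ell_j:c\in S\}$ has dimension at least $d_j(S)$. Hence (LP) applies to (8). It gives $k'=k$ and, after reordering, equality of the summands.

Multiply out each summand. Evaluating at $z=0$ gives $\pi'_c=\pi_c$. The component MGFs then agree near $0$, so the component laws agree. ∎

### A.3 Proof of Theorem 2

Equation (8) holds for every $k'$. Let $J$ index the source directions of subpopulation $c$, and let $j_0$ satisfy (5). Then $j_0\in J$.

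By regularity and (∗), for each $j\in J$ there is a $K$-linear map $\varphi_j:U_j\to K$ with
$$\varphi_j(1)=0,\qquad \varphi_j(m_{cj}\circ\ell_j)=1.$$
By (5), we may also require $\varphi_{j_0}(m_{c'j_0}\circ\ell_{j_0})=0$ for all $c'\ne c$.

Apply these maps to the factors of (8) indexed by $J$. On the left, only summand $c$ survives, and its image is nonzero. So some summand $i$ survives on the right. For that summand, $g_{ij}\ne1$ for every $j\in J$. This proves the first claim.

For the second claim, $|J|=p+l$. If component $i$ has at most $l$ confounders, its columns are exactly those of $A_c$, up to order and scale. Two rows of its mixing matrix then have equal support, so it is not acyclic. ∎

### A.4 Proof of Theorem 3

**Lemma 2.** *Let $f_1,\dots,f_n\notin\mathcal E$ be convergent power series with real coefficients. For almost all $\sigma\in(0,\infty)^n$, the germs $1,f_1(\sigma_1t),\dots,f_n(\sigma_nt)$ are linearly independent over $\mathcal E$. If no $f_u$ is differentially algebraic, the same holds over $\widehat{\mathcal E}$.*

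*Proof.* Let $\rho_u\in(0,\infty]$ be the radius of the largest disc about $0$ to which $f_u$ extends meromorphically. Let $F_0$ be the countable field generated by all the Taylor coefficients. Outside a null set, the $\sigma_u$ are algebraically independent over $F_0$, and the finite numbers among the $\rho_u/\sigma_u$ are distinct. Fix such a $\sigma$ and put $y_u(t)=f_u(\sigma_ut)$.

Suppose that $e_0+\sum_ue_uy_u=0$ is a nontrivial relation over $\mathcal E$. Some $e_u$ with $u\ge1$ is nonzero. Among these indices, choose one that minimizes $\rho_u/\sigma_u$, and relabel it as $1$. If $\rho_1<\infty$, solving for $y_1$ extends it to a strictly larger disc, which is impossible. Hence $\rho_1=\infty$, and $f_1$ is not differentially algebraic.

The rest of the proof uses only that $e_1\neq0$, that $f_1$ is not differentially algebraic, and that the $e_u$ are differentially algebraic. It therefore also proves the statement about $\widehat{\mathcal E}$.

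The $e_u$ and their derivatives generate a field of finite transcendence degree. So $y_1,y_1',\dots$ are algebraically dependent over the differential field generated over $\mathbb C$ by $y_2,\dots,y_n$. Clearing denominators gives
$$\sum_{\alpha,\beta}c_{\alpha\beta}\,w_\beta(t)\,\Phi_\alpha(\sigma_1t)=0, \tag{9}$$
with complex $c_{\alpha\beta}$ not all zero. Here the $\Phi_\alpha$ are distinct monomials in $f_1,f_1',\dots$. The $w_\beta$ are $\mathbb C$-linearly independent monomials in $y_2,\dots,y_n$ and their derivatives.

Put $F=F_0(\sigma_2,\dots,\sigma_n)$. Comparing Taylor coefficients makes (9) a linear system for the $c_{\alpha\beta}$ over $F(\sigma_1)$. We may therefore take $c_{\alpha\beta}=C_{\alpha\beta}(\sigma_1)$, for polynomials $C_{\alpha\beta}\in F[x]$ that are not all zero.

Each Taylor coefficient of (9) is now a polynomial over $F$ that vanishes at the transcendental element $\sigma_1$. So (9) remains true when $\sigma_1$ is replaced by any complex number. Substituting $s/t$, for small $s$ and small $t\ne0$, gives
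$$\sum_\alpha\Big(\sum_\beta C_{\alpha\beta}(s/t)\,w_\beta(t)\Big)\Phi_\alpha(s)=0.$$
Since the $w_\beta$ are independent, we can fix $t$ so that some bracket is a nonzero polynomial in $s$. Then $f_1$ is differentially algebraic over $\mathbb C(s)$, and hence over $\mathbb C$. This is a contradiction. ∎

Apply Lemma 2, for each direction, to the regular sources along that direction. Every other $m_{cj}$ is a nonzero element of $\mathcal E$. This proves (5) for every regular source.

Let $J_c$ index the directions of the regular sources of subpopulation $c$. For a set $S$, let $n_j$ be the number of $c\in S$ with $j\in J_c$. Then $d_j(S)=n_j$ if $n_j=|S|$, and $d_j(S)=n_j+1$ otherwise. With $q=|\bigcap_{c\in S}J_c|$, it follows that
$$\sum_j(d_j(S)-1)=\sum_{c\in S}|J_c|-q.$$

- If $q\le1$, this is at least $2|S|-1$.
- If $q=2$, at most one $J_c$ with $c\in S$ has size two, so it is at least $3|S|-3$.
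- If $q\ge3$, it is at least $q(|S|-1)\ge3|S|-3$.

Since $3|S|-3\ge2|S|-1$ for $|S|\ge2$, condition (R) follows. The same count over $\widehat{\mathcal E}$ proves the last sentence of Theorem 5. ∎

### A.5 Proof of Theorem 4

(a) Let $a$ and $b$ be the coefficients of $X\to Y$ and $Y\to X$. The columns $u_1,u_2$ of $E_X,E_Y$ satisfy $-bu_1+u_2=(0,1)^\top$. Let $f_1,f_2$ be their densities. For some $C$, we have $|f_j'|\le Cf_j$ almost everywhere.

Put $\lambda_1=-2\varepsilon b$ and $\lambda_2=2\varepsilon$, with $\varepsilon>0$ so small that $C|\lambda_j|\le1/2$. Then $f_j+\lambda_jf_j'$ is a probability density. It is at least $f_j/2$, which decays at most exponentially, so it is not Gaussian. Its characteristic function is $1-\mathrm i\lambda_jt$ times that of $f_j$.

Define $Q_j$ by replacing $f_j$ with this density and adding an independent standard exponential source with column $(0,\varepsilon)^\top$. If $\phi$ is the original characteristic function, then that of $Q_j$ is
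$$\phi(z)\,\frac{1-\mathrm i\lambda_ju_j^\top z}{1-\mathrm i\varepsilon z_2}.$$
The two numerators average to the denominator. So the original law is $(Q_1+Q_2)/2$.

In each $Q_j$, take the source along $u_1\parallel(1,a)^\top$ as the noise of $X$, and the new source as the noise of $Y$. Treat the other $l+1$ sources as confounders. This is a model of the form (1) with the edge $X\to Y$ and no reverse edge.

(b) Put
$$h_1=1-s-t,\qquad h_2=1-\tfrac s2-\tfrac t4,\qquad h_3=1+s-t,\qquad h_4=1-s+\tfrac t2.$$
Expanding gives $2h_1h_2+h_3h_4=3(1-s)(1-t)$. Therefore
$$\frac23\cdot\frac1{(1-s)(1-t)h_3h_4}+\frac13\cdot\frac1{(1-s)(1-t)h_1h_2}=\frac1{h_1h_2h_3h_4}.$$
Each MGF on the left belongs to a model with exponential sources, two confounders and no edge between $X$ and $Y$. The two models differ in four directions, so the sum in (R), computed over $\mathbb C$, equals $4$.

The right side has exponential sources in the directions $(1,1)$, $(2,1)$, $(-1,1)$ and $(2,-1)$. Take the second as the noise of $X$ and the first as the noise of $Y$. This gives a faithful loop with $a=1/2$ and $b=1$. It is stable because $|ab|<1$. ∎

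### A.6 Proof of Theorem 5

(a) We have $\mathbb E\,\Delta(P_n,P)\le1/n$. So the true mixture is feasible with probability at least $1-n^{-1/2}$. On that event, the selected mixture $Q_n$ satisfies $\Delta(Q_n,P)\le4n^{-1/2}$, and its three counts are lexicographically no larger than the true counts. It suffices to treat deterministic sequences with these two properties.

The two bounds give compactness. Every subsequence has a further subsequence along which the numbers of components and sources are fixed, and the weights, unit columns and source laws converge. After components of zero weight are dropped, the limit is a representation of $P$ with at most $k$ components. By Theorem 1, it has exactly $k$ components, with the true weights and laws.

Thus $Q_n$ has $k$ components, and so it has no more sources than the true mixture. By (D), the limiting columns include all true source directions, component by component. Counting shows that there are no other columns.

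Consequently $Q_n$ has the true number of sources, and so it has no more nonzero entries than the true mixture. Every truly nonzero entry is eventually nonzero in $Q_n$. The zero patterns therefore eventually agree.

(b) Suppose that there is a counterexample for every $d$. Infinitely many of them have the same numbers of components and of sources per component. For these numbers, treat the weights, the columns and all nonconstant Taylor coefficients of the source MGFs as complex unknowns.

Agreement of cumulants through order $d$ is equivalent to agreement of moments through order $d$. Equality of each moment with the true one is a polynomial equation. The requirement that the weights be nonzero, and that the weights and directions fail to match the true ones in every ordering, is a constructible condition on finitely many unknowns. It is a finite union of sets defined by equations and one inequation. One of these sets contains infinitely many of the counterexamples. Its inequation becomes an equation after one more unknown is added.

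Every finite subsystem of the resulting system is solvable. By (L), the whole system has a complex solution. This gives an identity (7) of formal power series, with nonzero weights, whose weights and directions do not match the true ones.

By the remark in Section A.1, the argument of Section A.2 applies over $\widehat{\mathcal E}$. The summands of (7) therefore agree, up to order, and so do the weights. The derivation of (D) also applies to formal series. Each component thus contains all the true directions of its subpopulation, and the bound on the total number of sources leaves room for no others. The weights and directions match after all, a contradiction. ∎
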